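# Impossibility and Approximation Theorems for Loss-Independent Adversarial Predictors in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Niles-Weed (2023) proved that in binary classification, one conditional probability function yields a minimizer of the adversarial risk for every surrogate loss. We determine how much of this theorem survives with $K\ge3$ classes. We construct samples of $n$ points on which every probability predictor is suboptimal, for some loss, by a factor of order $(\log n)^{(K-1)/2}/\log\log n$. Conversely, every sample admits a predictor that is within a factor $O_K((\log n)^{(K-1)/2})$ of optimal for all losses at once. For losses with values in $\{0,1\}$, the best possible factor is $2^{K/2}$ up to powers of $K$.

## 1 Introduction

A model that outputs class probabilities can be used for many decision problems. Each user supplies a loss and takes the action with the smallest predicted expected loss. When there is no adversary, the true conditional probability makes this procedure optimal for all users simultaneously.

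An adversary who perturbs the inputs couples the decisions at nearby points, so the optimal decision can no longer be found pointwise. Nevertheless, Frank and Niles-Weed (2023) showed that with two classes, a single function $\hat\eta$ takes over the role of the conditional probability. Acting optimally with respect to $\hat\eta$ minimizes the adversarial risk, whatever the loss. In binary classification, a robust model can therefore be chosen before its purpose is known.

This paper asks how far that conclusion extends to more classes. We show that with three classes it fails even up to a constant factor. With $K$ classes and $n$ data points, every predictor can be forced to lose a factor $(\log n)^{(K-1)/2-o(1)}$. When $K$ grows, the factor is exponential in $K$, already for cost matrices whose entries are zeros and ones.

Both exponents are sharp. We construct predictors that attain them in every dimension and for every norm. These predictors cannot be replaced by the usual one: with three classes, the minimizer of the adversarial cross-entropy can lose a factor linear in $n$.

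## 2 Related Works

The closest work is Frank and Niles-Weed (2023), which builds on the minimax theorems of Pydi and Jog (2021). Bhagoji et al. (2021) characterize the optimal binary adversarial cross-entropy on finite samples. Loss independence for two hypotheses has a classical counterpart in the least favorable pairs of Huber and Strassen (1973). Buja (1984) characterizes when several hypotheses admit a simultaneously least favorable experiment. That work concerns exact optimality of the adversary's distributions, while ours concerns approximate optimality of the predictor.

Multiclass adversarial risks have been analyzed one loss at a time. García Trillos, Jacobs, and Kim (2023) prove existence of minimizers for the classification loss, and Dai et al. (2023) compute its optimal value from a conflict hypergraph. García Trillos and García Trillos (2025) prove duality theorems for general convex losses. Their optimal classifiers are built from dual potentials that depend on the loss. Dobriban et al. (2020) observe that an argument for two Gaussian classes, based on perturbing the means, fails for three. We know of no earlier bound of the kind proved here on the cost of using one multiclass predictor for all adversarial risks.

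Without an adversary, predictors that serve many losses are studied under the name *omnipredictors* (Gopalan et al., 2022); see Hu, Tian, and Yang (2026) for the multiclass case. In that setting an exact omnipredictor always exists, and the difficulty is to learn one. Our lower bounds hold when the distribution is known and computation is unlimited.

Two ingredients of our lower bounds have precedents. The Euclidean configuration in Lemma 6 extends Lenz's pair of orthogonal circles (see Erdős, 1960). Comparing two sides in every pair, and then averaging over the pairs, is an argument used for frugal auctions (Karlin, Kempe, and Tamir, 2005; Kempe, Salek, and Moore, 2010).

## 3 Background and Notation

### 3.1 Adversarial Risks

The labels are $[K]=\{1,\dots,K\}$. A distribution consists of Borel measures $\mathbb P_1,\dots,\mathbb P_K$ on $\mathbb R^d$ with total mass one. An *$n$-sample* is the empirical distribution of $n$ labeled points, with repetitions allowed.

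Fix a norm and a budget $\epsilon>0$. Let $B(x)$ be the closed $\epsilon$-ball around $x$, and let $S_\epsilon(g)(x)=\sup_{B(x)}g$. For $h:\mathbb R^d\to[0,\infty]^K$, set
$$\Theta(h)=\sum_{i=1}^K\int S_\epsilon(h_i)\,d\mathbb P_i .$$
This functional is monotone, positively homogeneous, and countably subadditive.

A *loss* is a measurable map $\ell:\mathcal A\to[0,\infty]^K$, where $\ell_i(a)$ is the cost of action $a$ when the label is $i$. The adversarial risk of $f:\mathbb R^d\to\mathcal A$ and its optimal value are
$$R^\epsilon_\ell(f)=\Theta(\ell\circ f),\qquad R^*_\ell=\inf_{f\text{ measurable}}R^\epsilon_\ell(f).$$
A loss with finitely many actions and finite values is a *cost matrix*. We identify its actions with their loss vectors. For example, the action $c\,\mathbf e_i$ costs $c$ on label $i$ and nothing on the other labels.

### 3.2 Predictors and Bayes Rules

With the convention $0\cdot\infty=0$, define
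$$C^*_\ell(t)=\inf_{a\in\mathcal A}\langle t,\ell(a)\rangle,\qquad t\in[0,\infty)^K .$$
This function is monotone and positively homogeneous. An action attaining the infimum is a *Bayes action* for $t$. Every Bayes action $a$ for $t$ satisfies
$$\ell_i(a)\le C^*_\ell(t)/t_i\qquad\text{whenever }t_i>0.\tag{1}$$

A *Bayes rule* $\alpha$ assigns a Bayes action to each vector of the probability simplex $\Delta_K$. For cost matrices we also allow $\alpha$ to mix Bayes actions, in which case their loss vectors are averaged.

A *predictor* is a map $\hat\eta:\mathbb R^d\to\Delta_K$. It may depend on the distribution, the norm, and $\epsilon$, but not on the loss. We measure its quality by $R^\epsilon_\ell(\alpha\circ\hat\eta)$. The restriction to Bayes rules is what makes $\hat\eta$ a probability forecast: if arbitrary post-processing were allowed, any injective map would do.

Throughout, $c_K$ and $C_K$ denote positive constants that depend only on $K$ and may change between occurrences.

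### 3.3 Measurability

If $g$ is Borel, then $\{S_\epsilon(g)>c\}$ is a projection of a Borel set and hence universally measurable (Bertsekas and Shreve, 1996, Chapter 7). Integrals are taken with respect to completed measures. The predictors we construct are Borel and take finitely many values. Our lower bounds concern finite samples and require no measurability of $\hat\eta$.

## 4 Main Results and Outline of the Paper

### 4.1 Summary of Main Results

We begin with the binary theorem.

**Theorem 1 (Frank and Niles-Weed, 2023, Theorem 9).** *Let $K=2$. Every distribution has a Borel predictor $\hat\eta$ such that $R^\epsilon_\ell(\alpha\circ\hat\eta)=R^*_\ell$ for all losses $\ell(a)=(\phi(a),\phi(-a))$ on $[-\infty,\infty]$ with $\phi$ non-negative, non-increasing, lower semi-continuous, and tending to zero at $+\infty$. Here $\alpha$ selects the smallest Bayes action.*

Their argument also covers all cost matrices with two labels (Appendix C). Our main result shows that a third label changes the situation.

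**Theorem 2 (Lower Bound).** *Let $K\ge3$, and equip $\mathbb R^d$, $d\ge4$, with the $\ell_p$ norm for some $1<p\le\infty$. For every $n\ge C_K$ there is an $n$-sample with the following property. For every predictor $\hat\eta$, there is a cost matrix $\ell$ with entries in $[0,1]$ such that every Bayes rule $\alpha$ satisfies*
$$R^\epsilon_\ell(\alpha\circ\hat\eta)\ \ge\ c_K\,\frac{(\log n)^{(K-1)/2}}{\log\log n}\,\big(R^*_\ell+n^{-2}\big).$$

The same bound holds with smooth, strongly convex surrogates in place of cost matrices, and with smooth densities in place of samples (Appendix C). The next theorem shows that the exponent cannot be increased.

**Theorem 3 (Upper Bound).** *Fix any $K\ge2$, dimension, norm, distribution, and $\delta\in(0,1/2]$. There are a Borel predictor $\hat\eta$ and sets $E_i$ with $\sum_i\mathbb P_i(E_i)\le\delta$ such that, for every loss $\ell$ and every Bayes rule $\alpha$,*
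$$\sum_{i=1}^K\int_{\mathbb R^d\setminus E_i}S_\epsilon(\ell_i\circ\alpha\circ\hat\eta)\,d\mathbb P_i\ \le\ C_K\big(\log\tfrac1\delta\big)^{(K-1)/2}R^*_\ell .$$

For an $n$-sample with $n\ge2$, the choice $\delta=1/(2n)$ makes the sets $E_i$ null. One predictor then satisfies
$$R^\epsilon_\ell(\alpha\circ\hat\eta)\le C_K(\log n)^{(K-1)/2}R^*_\ell\tag{2}$$
for all losses, including unbounded ones. For an arbitrary distribution and all losses with values in $[0,1]$, we obtain
$$R^\epsilon_\ell(\alpha\circ\hat\eta)\le C_K\big(\log\tfrac1\delta\big)^{(K-1)/2}R^*_\ell+\delta .\tag{3}$$
By Theorem 2, the factors in (2) and (3) are optimal up to one iterated logarithm when $K\ge3$. The optimal exponent is thus $0$ for two classes and $(K-1)/2$ for three or more.

The cost matrices in Theorem 2 have entries of many different magnitudes. We next consider losses that only record whether an action is acceptable for the true label. These include the classification loss, top-$k$ losses, and set-valued prediction.

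**Theorem 4.**

*(a) For every dimension, norm, and distribution, there is a Borel predictor $\hat\eta$ such that*
$$R^\epsilon_\ell(\alpha\circ\hat\eta)\le 3K\,2^{K/2}\,R^*_\ell$$
*for every loss with entries in $\{0,1\}$ and every Bayes rule.*

*(b) Let $K\ge5$, and take a norm as in Theorem 2. There is an $n$-sample, for some $n\le2^K$, with the following property. For every predictor $\hat\eta$, there is a cost matrix with at most $K$ actions and entries in $\{0,1\}$ such that*
$$R^*_\ell\le\frac1n,\qquad R^\epsilon_\ell(\alpha\circ\hat\eta)\ge\frac{2^{K/2}}{2K^{3/2}}\cdot\frac1n .$$
*As in Theorem 1, $\alpha$ selects the first Bayes action in a fixed ordering of the actions.*

In the binary case, the predictor of Theorem 1 minimizes the adversarial cross-entropy. With three classes, such a minimizer can miss the guarantees above by a wide margin.

**Proposition 5.** *Let $K=3$ and $d=1$. For every odd $n\ge3$, there are an $n$-sample and a cost matrix $\ell$ with entries in $\{0,1\}$ such that $R^*_\ell\le1/n$, while every minimizer $\hat\eta$ of the adversarial cross-entropy has $R^\epsilon_\ell(\alpha\circ\hat\eta)\ge(n-1)/(2n)$.*

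### 4.2 Outline of Main Argument

Both lower bounds arrange the data in rows and columns, so that each row meets each column in its own small cell. In every cell, the predictor must favor one of the two. For each row we design losses for which it is cheap to sacrifice that row. A predictor that favors the row in many cells sacrifices many columns instead. The same holds with the roles exchanged. With $m$ cells, averaging gives a factor of about $\sqrt m$.

A loss cannot refer to positions in space, so it must recognize its row from labels and masses alone. This limits $m$. We obtain about $2^K$ cells from sets of labels, and about $(\log n)^{K-1}$ cells from ratios of masses.

The upper bounds show that $m$ possible ratios cost only $O(K\sqrt m)$. For each ratio we consider a covering problem, and we solve all $m$ problems together, using one shared function and $m$ residual functions. Any classifier, for any loss, gives a way to modify this joint solution. Near-optimality of the joint solution then bounds the residuals that matter for that loss. A finite descent turns the solution into a predictor.

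### 4.3 Paper Outline

Section 5 proves Theorem 4(b), and Section 6 proves Theorem 2. Section 7 proves Theorems 3 and 4(a). The appendices contain the geometric construction, the proof of Proposition 5, and the variants mentioned above.

## 5 An Exponential Lower Bound

### 5.1 Rows, Columns, and Cells

The following configuration is constructed in Appendix A.

**Lemma 6.** *Take a norm as in Theorem 2, and let $U,W$ be finite sets. There are points $x_u$, $y_c$, $z_{uc}$, for $u\in U$ and $c\in W$, such that*
$$B(x_u)\cap B(y_c)\cap B(z_{u'c'})\ne\emptyset\iff(u,c)=(u',c').$$

We call these the *row*, *column*, and *leaf* points. The *cell* of the pair $(u,c)$ is $B(x_u)\cap B(y_c)\cap B(z_{uc})$. We fix a point $\xi_{uc}$ in each cell. The lemma has two immediate consequences:

1. A point of a cell lies in no ball of the configuration other than the three that define the cell.
2. A point outside all cells misses all row balls, or all column balls, or all leaf balls.

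In our examples, rows, columns, and leaves carry disjoint sets of labels. We say that an atom of mass $p$ and label $i$ at $x$ *pays* $p\,S_\epsilon(\ell_i\circ f)(x)$. The risk of $f$ is the sum of these payments.

### 5.2 Proof of Theorem 4(b)

Let $k=\lfloor(K-1)/2\rfloor$, $I=\{1,\dots,k\}$, and $J=\{k+1,\dots,2k\}$. The rows are the subsets of $I$ of size $\lfloor k/2\rfloor$, and the columns are the subsets of $J$ of that size. The number of each is
$$D=\binom{k}{\lfloor k/2\rfloor}\ge\frac{2^k}{\sqrt{2k+2}} .$$
At each row point and column point, place one sample point for each label in the corresponding subset. At each leaf, place one sample point with label $K$. The sample size is $n\le kD+D^2\le2^K$.

Fix a predictor. For each pair $(u,c)$, choose a label in $u\cup c$ with the smallest predicted probability at $\xi_{uc}$. By the symmetry between rows and columns, we may assume that this label lies in $c$ for at least $D^2/2$ pairs. There are then a row $u$ and a label $j\in J$ such that at least $D/(2k)$ columns $c$ satisfy
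$$j\in c,\qquad \hat\eta_j(\xi_{uc})\le\min_{i\in u}\hat\eta_i(\xi_{uc}).\tag{4}$$

Let $\ell$ have the actions $\mathbf e_j$, $\mathbf e_K$, and $\mathbf e_i$ for $i\in u$, in this order. For each column satisfying (4), the first Bayes action at $\xi_{uc}$ is $\mathbf e_j$ or $\mathbf e_K$. Hence an atom at $y_c$ or at $z_{uc}$ pays $1/n$. These atoms are distinct for distinct columns, so
$$n\,R^\epsilon_\ell(\alpha\circ\hat\eta)\ge\frac D{2k}\ge\frac{2^{K/2-1}}{(K-1)\sqrt{K+1}}\ge\frac{2^{K/2}}{2K^{3/2}} .$$

To bound $R^*_\ell$, fix $i_0\in u$ and use $\mathbf e_{i_0}$ on the cells of row $u$. On the cells of any other row $u'$, use $\mathbf e_i$ for some $i\in u\setminus u'$. At a point outside the cells, one of the labels $i_0,j,K$ has no atom within distance $\epsilon$, and we use the corresponding action. Only the atom with label $i_0$ at $x_u$ pays. Thus $R^*_\ell\le1/n$. ∎

## 6 A Lower Bound for a Fixed Number of Classes

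### 6.1 The Distribution and the Losses

We leave masses and losses unnormalized until the end of the section. Let $L$ be an integer that is sufficiently large in terms of $K$. Set
$$\Lambda=L^{6K^2},\qquad G=2^{\lceil7K^2\log_2L\rceil},\qquad M=G^2,\qquad Q=\lfloor L/\log L\rfloor .$$
Let $J=\{2,\dots,K-1\}$ and $r=|J|=K-2$, and define
$$V_L=\Big\{v\in\mathbb Z^J:\ \sum_jv_j=0,\ \|v\|_\infty\le L\Big\}.$$
Both $|V_L|$ and $|V_{2L}|$ lie between $c_KL^{K-3}$ and $C_KL^{K-3}$.

Apply Lemma 6 with rows $u\in[Q]$ and columns $(\sigma,v)\in[Q]\times V_L$. The number of pairs $e=(u,\sigma,v)$ is $Q^2|V_L|\le L^K$. Each row point carries one atom with label $1$. Each column point carries one atom for each label in $J$. Each leaf carries one atom with label $K$. The $K$ atoms that reach the cell of $e$ have masses
$$p_1(e)=M^u,\qquad p_j(e)=M^\sigma2^{v_j}\quad(j\in J),\qquad p_K(e)=M^{-u-\sigma}.$$

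Let $P=G/\min_{e,i}p_i(e)$. For integers $0\le k\le\log_2\Lambda$, put
$$s_k=2^{k/2}\sqrt{|V_L|},$$
so that $1\le s_k\le G$. We use three families of cost matrices, none of which depends on the predictor.

* For a pair $e$ and a label $i$, the *cell loss* $\ell^{e,i}$ has the actions
$$\frac{L^K}{\Lambda\,p_i(e)}\,\mathbf e_i\qquad\text{and}\qquad\frac{L^K}{p_j(e)}\,\mathbf e_j\quad(j\ne i).$$

* For $u\in[Q]$, the *row loss* $\ell^{u,k}$ has the action $M^{-u}\mathbf e_1$, the actions $P\mathbf e_i$ for $i\in[K]$, and the actions
$$Y_{\sigma,w}=\frac{M^{-\sigma}}{4rs_k}\sum_{j\in J}2^{-w_j}\mathbf e_j+\frac{M^{u+\sigma}}G\,\mathbf e_K,\qquad(\sigma,w)\in[Q+1]\times V_{2L}.$$

* For $(\sigma,w)\in[Q]\times V_{2L}$, the *column loss* $\ell^{\sigma,w,k}$ has the actions $M^{-\sigma}2^{-w_j}\mathbf e_j$ for $j\in J$, the actions $P\mathbf e_i$ for $i\in[K]$, and the actions
$$Z_u=\frac{s_k}4M^{-u}\,\mathbf e_1+\frac{M^{u+\sigma}}G\,\mathbf e_K,\qquad u\in[Q+1].$$

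**Lemma 7.** *Each of these losses satisfies $R^*_\ell\le C_K$.*

**Proof.** For every label, each loss has an action supported on that label alone. At a point outside the cells, some label has no atom within distance $\epsilon$, so we can act there at no cost. It remains to choose actions on the cells. Using an action $a$ on the cell of $e'$ adds at most $\langle p(e'),a\rangle$ to the risk.

*Cell losses.* Let $\omega_1=\omega_K=1/3$, and let $\omega_j=1/(3r)$ for $j\in J$. These weights sum to one, and $\prod_jp_j(e')^{\omega_j}=1$ for every pair $e'$. Write the actions of $\ell^{e,i}$ as $c_j\mathbf e_j$. Then
$$\min_jc_jp_j(e')\le\prod_j\big(c_jp_j(e')\big)^{\omega_j}=\prod_j\big(c_jp_j(e)\big)^{\omega_j}=L^K\Lambda^{-\omega_i}\le L^{-K}.$$
Choosing the minimizing action on every cell gives risk at most $1$.

*Row losses.* On cells in rows $u'\le u$, use $M^{-u}\mathbf e_1$. The atom of each such row pays only once, so this costs $\sum_{u'\le u}M^{u'-u}\le2$. On the cell of $(u',\sigma,v)$ with $u'>u$, use $Y_{\sigma+1,v}$. This adds at most
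$$\frac1{4s_kM}+\frac{M^{u+1-u'}}G\le\frac2G$$
per cell, and at most $1$ in total.

*Column losses.* On cells in a column $(\sigma',v)$ with $\sigma'\le\sigma$, use $M^{-\sigma}2^{-w_j}\mathbf e_j$ for a fixed $j$ minimizing $v_j-w_j$. A vector $y\in\mathbb Z^J$ with sum zero has $\min_jy_j\le-\|y\|_\infty/r$. These columns therefore pay at most
$$\sum_{\sigma'\le\sigma}M^{\sigma'-\sigma}\sum_{v\in V_L}2^{-\|v-w\|_\infty/r}\le C_K .$$
On the cell of $(u,\sigma',v)$ with $\sigma'>\sigma$, use $Z_{u+1}$. This adds at most $s_k/(4M)+1/G\le2/G$ per cell, and at most $1$ in total. ∎

### 6.2 Constraints on a Predictor

Fix a predictor $\hat\eta$ and a number $\rho<L^K$. Throughout this subsection we assume that
$$\text{each loss above has a Bayes rule }\alpha\text{ with }R^\epsilon_\ell(\alpha\circ\hat\eta)\le\rho.\tag{5}$$
The lower bounds on payments below are linear in the loss vector and hold for every Bayes action. They therefore hold for mixtures as well.

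For a pair $e$, compare the prediction with the masses by setting
$$\theta_i=\hat\eta_i(\xi_e)/p_i(e).$$
The *predicted cost* of an action $a$ at $\xi_e$ is $\sum_i\theta_ip_i(e)a_i$. The Bayes actions are those that minimize it.

**Lemma 8.** *For every pair, $\max_i\theta_i\le\Lambda\min_i\theta_i$. In particular, all $\theta_i$ are positive.*

**Proof.** Suppose that $\theta_i>\Lambda\theta_j$. For the loss $\ell^{e,i}$, the action supported on $i$ has predicted cost $L^K\theta_i/\Lambda>L^K\theta_j$, so it is not a Bayes action. Every other action $a$ has $\langle p(e),a\rangle=L^K$. The risk is thus at least $L^K$, contradicting (5). ∎

The predictor may still distort the ratios between the column labels. We record both the size and the direction of this distortion. For $e=(u,\sigma,v)$, let $\bar\theta=(\prod_{j\in J}\theta_j)^{1/r}$, and define the integer $k=k(e)$ by
$$2^k\le\frac{\bar\theta}{\min_{j\in J}\theta_j}<2^{k+1}.$$
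Lemma 8 gives $0\le k\le\log_2\Lambda$.

The numbers $\log_2(\theta_j/\bar\theta)$, $j\in J$, sum to zero and exceed $-(k+1)$. Their absolute values are therefore at most $r(k+1)$. Round each of them up or down so that the sum remains zero, and add the result to $v$. This gives an integer vector $w=w(e)$ with sum zero and
$$\|w-v\|_\infty\le r(k+1),\qquad\frac{\bar\theta}2\le\theta_j2^{v_j-w_j}\le2\bar\theta\quad(j\in J).\tag{6}$$
Since $L$ is large, $w\in V_{2L}$.

We say that $e$ *favors its row* if $\bar\theta\le s_{k(e)}\theta_1$, and that it *favors its column* otherwise.

**Lemma 9.** *At most $C_K\rho Qs_0$ pairs favor their row.*

**Proof.** Let $e=(u,\sigma,v)$ favor its row, let $k=k(e)$, and consider the loss $\ell^{u,k}$. The predicted cost of $Y_{\sigma',w'}$ at $\xi_e$ is
$$\frac{M^{\sigma-\sigma'}}{4rs_k}\sum_{j\in J}\theta_j2^{v_j-w'_j}+\frac{M^{\sigma'-\sigma}}G\,\theta_K .\tag{7}$$
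For $(\sigma',w')=(\sigma,w(e))$, relation (6) and Lemma 8 bound this by $\theta_1/2+\Lambda\theta_1/G<\theta_1$.

The action $M^{-u}\mathbf e_1$ has predicted cost $\theta_1$. The actions $P\mathbf e_i$, and the actions $Y_{\sigma',w'}$ with $\sigma'>\sigma$, have predicted cost at least $G\min_i\theta_i\ge\theta_1$. Every Bayes action is therefore of the form $Y_{\sigma',w'}$ with $\sigma'\le\sigma$.

Comparing such an action with $Y_{\sigma',w(e)}$ in (7) gives
$$\sum_{j\in J}\theta_j2^{v_j-w'_j}\le2r\bar\theta .$$
The product of these $r$ terms is $\bar\theta^{\,r}$, so each term is at least $(2r)^{1-r}\bar\theta$. For a fixed label $j\in J$ minimizing $\theta_j$, it follows that $2^{v_j-w'_j}\ge(2r)^{1-r}2^k$. The atom with label $j$ in column $(\sigma,v)$ thus pays at least
$$\frac{M^{\sigma-\sigma'}\,2^{v_j-w'_j}}{4rs_k}\ge c_K\frac{2^{k/2}}{s_0}.$$

Distinct pairs in row $u$ have distinct columns. By (5), for each $u$ and $k$, at most $C_K\rho s_02^{-k/2}$ pairs in row $u$ with $k(e)=k$ favor their row. Summing over $u$ and $k$ proves the lemma. ∎

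**Lemma 10.** *At most $C_K\rho Qs_0$ pairs favor their column.*

**Proof.** Let $e=(u,\sigma,v)$ favor its column. Let $k=k(e)$ and $w=w(e)$, and consider the loss $\ell^{\sigma,w,k}$. At $\xi_e$, the action $Z_u$ has predicted cost
$$\frac{s_k\theta_1}4+\frac{\theta_K}G\le\frac{\bar\theta}4+\frac{\Lambda\bar\theta}G<\frac{\bar\theta}2 .$$
By (6), each action $M^{-\sigma}2^{-w_j}\mathbf e_j$ has predicted cost at least $\bar\theta/2$. The actions $P\mathbf e_i$, and the actions $Z_{u'}$ with $u'>u$, have predicted cost at least $G\min_i\theta_i\ge\bar\theta$. Every Bayes action is therefore of the form $Z_{u'}$ with $u'\le u$. Consequently, the atom of row $u$ pays at least $s_k/4$.

Now fix $(\sigma,w,k)$. By (5), at most $4\rho/s_k$ rows contain a pair that favors its column and has these parameters. By (6), each row contains at most $(2r(k+1)+1)^r$ such pairs. The total number of pairs that favor their column is therefore at most
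$$Q\,|V_{2L}|\sum_{k\ge0}\frac{4\rho}{2^{k/2}s_0}\big(2r(k+1)+1\big)^r\le C_K\rho Qs_0,$$
because $|V_{2L}|\le C_Ks_0^2$. ∎

### 6.3 Proof of Theorem 2

There are $Q^2s_0^2$ pairs. By Lemmas 9 and 10, assumption (5) forces $\rho\ge c_KQs_0$. Hence, for every predictor, one of our losses satisfies
$$R^\epsilon_\ell(\alpha\circ\hat\eta)\ge c_K\frac{L^{(K-1)/2}}{\log L}\quad\text{for all Bayes rules }\alpha,\qquad R^*_\ell\le C_K.\tag{8}$$

It remains to normalize. Since $M^{Q+1}\le2^{C_KL}$, all masses are powers of two in $[2^{-C_KL},2^{C_KL}]$, and all loss entries are at most $2^{C_KL}$. Multiply the masses by $\mu=1/\min_{e,i}p_i(e)\ge1$. They become integers with sum $n_0\le2^{C_KL}$.

Given $n$, choose $L=\lfloor c_K\log n\rfloor$ so that $n_0$ and all loss entries are at most $n$. Add $n-n_0$ points with label $1$ at one location more than $2\epsilon$ away from the configuration. This preserves both risk bounds, since an action supported on label $K$ costs nothing near that location.

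Finally, divide both the masses and the losses by $n$. We obtain an $n$-sample and losses with entries in $[0,1]$. Both bounds in (8) have been multiplied by $\mu/n^2$. Since $\mu\ge1$, we have $R^*_\ell+n^{-2}\le C_K\mu/n^2$, and the theorem follows. ∎

## 7 Existence of Nearly Optimal Predictors

### 7.1 A Selection Lemma for $\Theta$

By (1), a Bayes action for $t$ costs at most $C^*_\ell(t)/t_i$ on label $i$. For each $t$ and each point, the next lemma selects one label that can afford this cost. The selection does not depend on the loss.

**Lemma 11.** *Let $T\subset[0,1]^K$ consist of $m$ vectors, each with largest coordinate $1$. There are Borel maps $\iota_t:\mathbb R^d\to\{i:t_i>0\}$, for $t\in T$, with the following property. Define*
$$H_i(x)=\max_{t:\,\iota_t(x)=i}\frac1{t_i},\qquad F^\ell_i(x)=\max_{t:\,\iota_t(x)=i}\frac{C^*_\ell(t)}{t_i},$$
*where an empty maximum is zero. Then $\Theta(H)\le K(m+1)$, and every loss satisfies*
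$$\Theta(F^\ell)\le3K\sqrt{m+1}\;R^*_\ell .$$

**Proof.** All vector-valued functions in this proof are Borel maps from $\mathbb R^d$ to $[0,\infty]^K$. For $t\in T$, define
$$\tau(t)=\inf\{\Theta(h):\ \langle t,h(x)\rangle\ge1\text{ for all }x\},\qquad b_t=1/\tau(t).$$
Taking $h=\mathbf e_i$ with $t_i=1$ shows that $b_t\in[1,\infty]$.

For every $\gamma>0$, there is an $h$ with $\langle t,h\rangle\ge b_t$ everywhere and $\Theta(h)\le1+\gamma$. If $\tau(t)>0$, we rescale a near-minimizer. If $\tau(t)=0$, we sum admissible functions $h^{(j)}$, $j\ge1$, with $\Theta(h^{(j)})\le2^{-j}$.

Let $\lambda=\sqrt{m+1}$, and consider the problem
$$\text{minimize}\quad\Phi=\lambda\,\Theta(s)+\sum_{t\in T}\Theta(r_t)\quad\text{subject to}\quad\langle t,s(x)+r_t(x)\rangle\ge b_t\ \text{ for all }t,x.\tag{9}$$
Taking $s=0$ shows that the infimum is at most $m$. Fix a feasible family $(s,(r_t))$ whose value is within $1$ of the infimum, and put $g=s+\sum_tr_t$. Then
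$$\Theta(s)\le\lambda,\qquad\Theta(g)\le m+1 .$$

Let $\iota_t(x)$ be the least label $i$ such that
$$t_i\big(s_i(x)+r_{t,i}(x)\big)\ge b_t/K.\tag{10}$$
Such a label exists by feasibility, and it has $t_i>0$. Since $b_t\ge1$, inequality (10) gives $H\le Kg$. This proves the first claim.

For the second claim, we may assume $R^*_\ell<\infty$. Let $R>R^*_\ell$, choose $f$ with $R^\epsilon_\ell(f)\le R$, and put $h=(\ell\circ f)/R$. Then
$$\Theta(h)\le1,\qquad\langle t,h(x)\rangle\ge C^*_\ell(t)/R\quad\text{for all }t,x .$$
Set $a_t=C^*_\ell(t)/(Rb_t)$ if $b_t<\infty$, and $a_t=0$ otherwise. The definition of $\tau(t)$ shows that $a_t\in[0,1]$.

The family $\big(s+h,\,((1-a_t)r_t)\big)$ is feasible for (9). The constraint for $t$ is clear when $a_t=0$. Otherwise,
$$\langle t,s+h+(1-a_t)r_t\rangle\ge(1-a_t)\langle t,s+r_t\rangle+\langle t,h\rangle\ge(1-a_t)b_t+a_tb_t=b_t .$$
The value of this family is at most $\Phi+\lambda-\sum_ta_t\Theta(r_t)$. By near-optimality, it is also at least $\Phi-1$. Hence $\sum_ta_t\Theta(r_t)\le\lambda+1$, and the function $\tilde g=s+\sum_ta_tr_t$ satisfies
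$$\Theta(\tilde g)\le2\lambda+1\le3\lambda .$$

Suppose that $\iota_t(x)=i$ and $g_i(x)<\infty$. Then (10) shows that $b_t<\infty$ and that
$$\frac{C^*_\ell(t)}{t_i}=\frac{Ra_tb_t}{t_i}\le KR\,a_t\big(s_i(x)+r_{t,i}(x)\big)\le KR\,\tilde g_i(x).$$
It follows that $F^\ell\le KR\,\tilde g+\gamma g$ everywhere, for every $\gamma>0$. Thus $\Theta(F^\ell)\le3K\lambda R+\gamma(m+1)$. Letting $\gamma\downarrow0$ and $R\downarrow R^*_\ell$ completes the proof. ∎

This proof uses only the three properties of $\Theta$ listed in Section 3.1. That is why the upper bounds do not depend on the dimension or the norm.

### 7.2 From Selections to Predictors

Lemma 11 controls one label for each vector $t$. A predictor needs a single vector that controls all labels. We find one by repeatedly lowering the weight of the selected label.

**Proof of Theorem 3.** For an integer $N\ge1$, let $T$ be the set of vectors in $\{0,2^{-N},\dots,2^{-1},1\}^K$ with largest coordinate $1$. Its size satisfies $m\le K(N+2)^{K-1}$. Choose the least $N$ with $K(m+1)2^{-N}\le\delta$. Then $N\le C_K\log(1/\delta)$. Apply Lemma 11 to $T$.

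Given $x$, start from $t=(1,\dots,1)$ and repeat the following step.

> Select $i=\iota_t(x)$. If $i$ is the only coordinate of $t$ equal to $1$, stop. Otherwise, lower $t_i$ to the next value in the list $1,\frac12,\dots,2^{-N},0$.

The vector $t$ stays in $T$. The selected coordinate is always positive, so the procedure terminates. Let $q(x)$ be the final vector, and set $\hat\eta(x)=q(x)/\|q(x)\|_1$. This predictor is Borel and takes finitely many values.

Every label is selected at least once. Indeed, the last selected label is the only one whose coordinate still equals $1$. Let $t^{(i)}$ be the vector at which label $i$ is selected for the last time. Then
$$\iota_{t^{(i)}}(x)=i,\qquad q(x)\le t^{(i)},\qquad q_i(x)\ge\tfrac12t^{(i)}_i\ \text{ unless }t^{(i)}_i=2^{-N}.\tag{11}$$

Let $E_i=\{S_\epsilon(H_i)\ge2^N\}$. Markov's inequality gives
$$\sum_i\mathbb P_i(E_i)\le2^{-N}\Theta(H)\le\delta .$$
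Suppose that $x_0\notin E_i$ and $x\in B(x_0)$. Then $1/t^{(i)}_i\le H_i(x)<2^N$, so the exception in (11) does not occur. A Bayes action for $\hat\eta(x)$ is also one for $q(x)$. By (1), (11), and the monotonicity of $C^*_\ell$,
$$\ell_i\big(\alpha(\hat\eta(x))\big)\le\frac{C^*_\ell(q(x))}{q_i(x)}\le\frac{2\,C^*_\ell(t^{(i)})}{t^{(i)}_i}\le2F^\ell_i(x).$$
Take the supremum over $x\in B(x_0)$, integrate over $x_0\notin E_i$, and sum over $i$. The result is at most
$$2\,\Theta(F^\ell)\le6K\sqrt{m+1}\,R^*_\ell\le C_K\big(\log\tfrac1\delta\big)^{(K-1)/2}R^*_\ell .\qquad∎$$

For losses with entries in $\{0,1\}$, it is enough to rank the labels.

**Proof of Theorem 4(a).** Apply Lemma 11 to the indicator vectors $\mathbf 1_A$ of the non-empty sets $A\subset[K]$, so that $m+1=2^K$. Given $x$, put $A_1=[K]$, and for $k=1,\dots,K$ define
$$i_k=\iota_{\mathbf 1_{A_k}}(x),\qquad A_{k+1}=A_k\setminus\{i_k\}.$$
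Set $q_{i_k}=2^k$ and $\hat\eta(x)=q/\|q\|_1$.

Suppose that a Bayes action $a$ for $q$ has $\ell_{i_k}(a)=1$. Then $\langle q,\ell(a)\rangle\ge2^k$. An action with zero loss on all of $A_k$ would cost at most $\sum_{j<k}2^j<2^k$, so no such action exists. Hence $C^*_\ell(\mathbf 1_{A_k})\ge1$, and so $F^\ell_{i_k}(x)\ge1$.

We conclude that $\ell\circ\alpha\circ\hat\eta\le F^\ell$ everywhere. Lemma 11 now gives the claim. ∎

## 8 Conclusion

The loss-independent predictor of Frank and Niles-Weed is special to two classes. With more classes, choosing a robust predictor before the loss has an unavoidable cost. We determined its exponent, both in $\log n$ for general losses and in $K$ for losses with entries in $\{0,1\}$.

A factor of $\log\log n$ remains between Theorems 2 and 3, and a power of $K$ remains between the two parts of Theorem 4. Our lower bounds use losses that treat the labels asymmetrically, and they use at least four dimensions. We leave open the optimal factors for symmetric losses and for dimensions below four.

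## Appendix A. The Configuration of Balls: Proof of Lemma 6

By scaling, assume that $\epsilon=1$. All coordinates after the fourth are zero.

*The case $1<p<\infty$.* Choose distinct vectors $a_u\in\mathbb R^2$ and distinct vectors $b_c\in\mathbb R^2$ with $\|a_u\|_p^p=\|b_c\|_p^p=1/2$. Set
$$x_u=(2a_u,0),\qquad y_c=(0,2b_c),\qquad z_{uc}=(2a_u,2b_c).$$
We have $\|x_u-y_c\|_p=2$, and the norm is strictly convex. Hence $B(x_u)\cap B(y_c)$ consists of the single point $\xi=(a_u,b_c)$.

Since $\|\xi\|_p=1$ and $\|z_{u'c'}\|_p=2$, we have $\|z_{u'c'}-\xi\|_p\ge1$. By strict convexity, equality holds exactly when $z_{u'c'}=2\xi$, that is, when $(u',c')=(u,c)$.

*The case $p=\infty$.* Choose distinct numbers $a_u\in(0,1)$ and distinct numbers $b_c\in(0,1)$. Set
$$x_u=(1+a_u,\,1-a_u,\,0,\,0),\qquad y_c=(0,\,0,\,1+b_c,\,1-b_c),$$
$$z_{uc}=(a_u-1,\,-a_u-1,\,b_c-1,\,-b_c-1).$$
If $B(x_u)$ meets $B(z_{u'c'})$, then the first coordinate gives $a_u\le a_{u'}$ and the second gives $a_{u'}\le a_u$. Thus $u=u'$. In the same way, if $B(y_c)$ meets $B(z_{u'c'})$, then $c=c'$. Conversely, the point $(a_u,-a_u,b_c,-b_c)$ lies in $B(x_u)\cap B(y_c)\cap B(z_{uc})$. ∎

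## Appendix B. The Cross-Entropy Minimizer: Proof of Proposition 5

Write $n=2A+1$. Place $A$ points with label $1$ at $0$, place $A$ points with label $2$ at $-2\epsilon$, and place one point with label $3$ at $2\epsilon$.

For a predictor $f$, let $h=\inf_{B(0)}f_1$. Then $f_2(-\epsilon)\le1-h$ and $f_3(\epsilon)\le1-h$. The adversarial cross-entropy of $f$ is therefore at least
$$\frac1n\big(-A\log h-(A+1)\log(1-h)\big).$$
This value is attained by the predictor equal to $(h,1-h,0)$ for $x\le0$ and to $(h,0,1-h)$ for $x>0$. Hence every minimizer $\hat\eta$ has $h=A/n$ and $\hat\eta(\epsilon)=(h,0,1-h)$.

Let $\ell$ have the actions $\mathbf e_1$ and $\mathbf e_3$. Since $h<1/2$, the only Bayes action for $\hat\eta(\epsilon)$ is $\mathbf e_1$. This gives risk at least $A/n$. The constant action $\mathbf e_3$ has risk $1/n$. ∎

## Appendix C. Variants of Theorems 1 and 2

**Binary cost matrices.** Lemma 24 of Frank and Niles-Weed (2023) provides measures $\mathbb P^*_i$ and couplings of $\mathbb P_i$ with $\mathbb P^*_i$ that have two properties. First, $\hat\eta$ is a version of the conditional probability under $(\mathbb P_1^*,\mathbb P_2^*)$. Second, for almost every pair $(x,x')$ under the $i$th coupling, $x'$ minimizes $\hat\eta_i$ over $B(x)$.

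With two labels, the difference between the expected losses of two actions is affine in $\eta_1$. Comparing Bayes actions at two values of $\eta_1$ shows that $\ell_i(\alpha(\eta))$ is non-increasing in $\eta_i$, for every cost matrix and every Bayes rule. By the second property, $R^\epsilon_\ell(\alpha\circ\hat\eta)$ equals the ordinary risk of $\alpha\circ\hat\eta$ under $(\mathbb P_1^*,\mathbb P_2^*)$. By the first, this is the Bayes risk of that distribution, which is at most $R^*_\ell$.

**Convex surrogates.** Let $\ell$ be the cost matrix given by Theorem 2. On the simplex of mixed actions, define
$$\ell^\gamma_i(\pi)=\sum_a\pi_a\ell_i(a)+\gamma\|\pi\|_2^2 .$$
This loss is smooth and strongly convex, and $R^*_{\ell^\gamma}\le R^*_\ell+\gamma$. As $\gamma\downarrow0$, its unique Bayes rule converges pointwise to the uniform mixture of the Bayes actions of $\ell$. Theorem 2 applies to that mixture, and the risk on a sample is lower semi-continuous under pointwise convergence. For small $\gamma$, the loss $\ell^\gamma/(1+\gamma)$ therefore satisfies the inequality of Theorem 2 with a smaller $c_K$.

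**Smooth densities.** By compactness, the equivalence in Lemma 6 remains true for balls of radius $\epsilon+2\gamma$ when $\gamma>0$ is small. Replace each atom by a smooth density supported within distance $\gamma$ of it, and use the budget $\epsilon+\gamma$. All of its mass still reaches the points $\xi_e$ that the atom reached, and none of it reaches beyond the enlarged ball. The proof of Theorem 2 then applies, with the cells defined by the enlarged balls. Rescaling space restores the budget $\epsilon$.
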